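# On Frequency Polygons in Growing Dimension: How Many Cells Must Be Read?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear blend frequency polygon studied by Hjort (1986) reads $2^d$ histogram cells for each evaluation, and for fixed $d$ it converges as fast as a kernel estimator. We determine how many cells must be read when $d$ grows. The loss is $L_1$, and the densities have $\|\nabla^2\log f\|\le1$ and $\int f^{1/2}$ at most exponential in $d$. Our constructions use a cubic histogram with a random origin.

Nonnegative kernel estimators and the linear blend both need $d^{d/4}e^{O(d)}$ observations to reach a small fixed error. A linear combination of histogram values with bounded, data-independent weights needs $\exp\{\Theta(\sqrt d)\}$ cells to do as well, and interpolation on simplices needs at least $d^{(1/2-o(1))d}$ observations. We introduce a multiplicative frequency polygon, a product of powers of only $O(\log\log d)$ counts, for which $d^{d/4}e^{O(d)}$ observations suffice. The order $\log\log d$ is optimal among all functions of counts from a cubic histogram, provided the cells are selected without looking at the data.

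*Key words and phrases:* frequency polygons, linear blend, average shifted histograms, growing dimension, $L_1$ error, sample complexity.

## 1. Introduction.

There are two established ways to interpolate a multivariate histogram. One can interpolate linearly on simplices, as Scott (1985a) does in the plane, which reads $d+1$ cells at each point. Or one can use the linear blend (Terrell, 1983; Hjort, 1986), which reads $2^d$. Hjort obtained error expansions for the linear blend and for the average shifted histogram of Scott (1985b) in every dimension, and concluded that they can compete with kernel estimators. His motive was classification from large training sets with many features.

Those expansions hold $d$ fixed, so that the density is eventually almost constant on a cell. The picture changes when $d$ is large. The critical binwidth is then about $d^{-1/4}$, and a normal density varies by a factor of about $\exp(d^{1/4})$ between typical points of one cell. We ask which polygons still compete with kernel estimators in this situation, and how many cells they must read.

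Section 2 shows that the linear blend does compete. Section 3 shows that fixed weights require $\exp\{\Theta(\sqrt d)\}$ cells, so that the simplex polygon needs roughly the square of the sample size of the linear blend. Hjort (1986, Section 2.1) mentions weights determined by the data but does not pursue them. Section 4, which contains the main results, shows that allowing nonlinear functions of the counts lowers the required number of cells to $\Theta(\log\log d)$. The results are collected in Section 5, and the remaining proofs are in the Appendix.

Scott and Wand (1991) and Holmström and Klemelä (1992) study the effect of dimension on kernel estimators. McDonald (2017) treats kernel estimators with growing $d$ under $L_p$ loss, $p\ge2$, and Biroli and Mézard (2024) treat them with $n$ exponential in $d$. Gupta et al. (2016) compare simplex and multilinear interpolation as computing devices. Turner, Liu and Rigollet (2021) obtain fast evaluation at minimax rates for fixed $d$. None of these works addresses the present question.

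Our construction borrows two devices: multiplicative bias correction (Terrell and Scott, 1980), and estimation of a trace from a random quadratic form (Hutchinson, 1989). Concentration of a Taylor remainder at the scale $h^2\sqrt d$ was used for sampling algorithms by Fan, Yuan and Chen (2023).

We now fix notation. The data are $n$ independent observations from a density $f$ on $\mathbb R^d$. The cells are cubes of side $h$ with centres in $o+h\mathbb Z^d$. Write a point as $x=z+hu$, where $z$ is a centre and $u\in[0,1)^d$. Let $Y(j)$ be the count in the cell centred at $z+hj$. Then

$$EY(j)=nh^dF(z+hj),\qquad F(x)=Ef(x+U),\tag{1.1}$$

where $U$ is uniform on $[-h/2,h/2]^d$. In our constructions the origin $o$ is uniform on $[0,h)^d$, so $u$ is uniformly distributed for each fixed $x$. The lower bounds allow any origin, fixed or random. The risk

$$R(\hat f,f)=E\int|\hat f-f|\,dx$$

includes the expectation over such auxiliary variables, which are always independent of the data.

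Call a positive density *$L$-smooth* if $\log f\in C^2$ and $\|\nabla^2\log f\|\le L$ in operator norm. For a fixed $A\ge4$ put

$$\mathcal F_d=\Big\{f:\ f\text{ is 1-smooth},\ \int f^{1/2}dx\le A^d\Big\}.\tag{1.2}$$

Neither independence nor log-concavity is assumed. The class contains the densities $\varphi_\mu$ of $N_d(\mu,I)$.

The letters $c,C,d_0$ denote positive absolute constants, whose values may change. We write $\|\cdot\|_F$ for the Frobenius norm and

$$\|\xi\|_*=\inf\{a>0:\ E\exp(|\xi|/a)\le2\}.$$

This norm dominates $E|\xi|$ and is not increased by conditional expectation. By Jensen's inequality, $E|e^\xi-1|\le\|\xi\|_*$ whenever $\|\xi\|_*\le1$.

## 2. The Linear Blend.

Hjort's generalized frequency polygon (GFP) is

$$\hat f_{\rm GFP}(x)=(nh^d)^{-1}\sum_{j\in\{0,1\}^d}Y(j)\prod_{i=1}^du_i^{j_i}(1-u_i)^{1-j_i}.\tag{2.1}$$

He bounds its risk by the integrated absolute bias (IAB) plus the integrated mean absolute deviation (IMAD). His bound for the IAB has leading term $\frac18h^2\sum_i\int|\partial_i^2f|$, which is of order $h^2d$ for a normal density. Cancellation between the coordinates improves this to $h^2\sqrt d$.

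### 2.1. IAB of the GFP.

Let $Z$ have independent, bounded, centred coordinates, with densities $p_i$ that are positive on intervals. Define the Stein kernels

$$\tau_i(t)=p_i(t)^{-1}\int_t^\infty sp_i(s)\,ds,$$

and put $T={\rm diag}\{\tau_i(Z_i)\}$. Integration by parts gives $ET={\rm Cov}(Z)$ and, for $G\in C^2$,

$$EG(x+tZ)-G(x)=\int_0^ts\,E\,{\rm tr}\{T\nabla^2G(x+sZ)\}\,ds.\tag{2.2}$$

Let $f$ be 1-smooth. For a fixed matrix $T$, Lemma A.1(iii) with $w=T\nabla\log f$ gives $\int|{\rm tr}(T\nabla^2f)|\le C\|T\|\sqrt d$. Hence

$$\int|Ef(x+Z)-f(x)|\,dx\le C\sqrt d\,\max_i\sup\tau_i.\tag{2.3}$$

If $p_i$ is symmetric and unimodal on $[-b,b]$, then $\tau_i$ is even and at most $b^2/2$. In particular,

$$\int|F-f|\,dx\le Ch^2\sqrt d.\tag{2.4}$$

Given the origin, the mean of (2.1) is $m_u(x)=Ef(x+Z)$, where $Z_i$ is centred and has a density that is constant on each of two adjacent intervals in $[-3h/2,3h/2]$. On each interval, compute $\tau_i$ by integrating from its outer end. This gives $\tau_i\le9h^2/8$. The law of $Z$ depends only on $u$, which is uniform for each $x$. Fubini's theorem and (2.3) therefore bound the expected IAB by $Ch^2\sqrt d$.

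### 2.2. IMAD of the GFP.

Consider any estimator $n^{-1}\sum_iK(x,X_i)$ with $0\le K\le h^{-d}$ and mean $m(x)$. Its mean absolute deviation is at most $\min\{2m,(m/nh^d)^{1/2}\}$. This function of $m$ is increasing and subadditive, so

$$E|\hat f(x)-f(x)|\le3|m(x)-f(x)|+\{f(x)/nh^d\}^{1/2}.\tag{2.5}$$

This proves part (a) below. Part (b) is proved in the Appendix.

**Theorem 1.** *(a) For every 1-smooth $f$ and all $n,h,d$,*

$$R(\hat f_{\rm GFP},f)\le Ch^2\sqrt d+(nh^d)^{-1/2}\int f^{1/2}dx.$$

*The same holds for the kernel estimator whose kernel is uniform on a centred cube of side $h$.*

*(b) Let $\hat f(x)=n^{-1}\sum_iK(x,X_i)$, where $K\ge0$ is independent of the data and $\int K(x,y)\,dy\le1$ for all $x$. For $d\ge d_0$,*

$$\sup_\mu R(\hat f,\varphi_\mu)\ge c\min\{1,\sqrt d\,n^{-2/d}\}.$$

## 3. Polygons with Fixed Weights.

### 3.1. Sampling the corners.

Let $\theta$ be uniform on $[0,1)^d$, and put $J=\lfloor u+\theta\rfloor$ coordinatewise. Given $u$, the distribution of $J$ is given by the weights in (2.1). Take $q\ge2$ independent copies of $\theta$ and define

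$$\hat f_q(x)=(qnh^d)^{-1}\{Y(J_1)+\cdots+Y(J_q)\}.\tag{3.1}$$

This is a density. Suppose that $f$ is 1-smooth, $h^2d\le\frac14\log q$ and $h^2\sqrt d\le c$. Then $F$ is 2-smooth by Lemma A.3.

We use a truncation familiar from importance sampling (Chatterjee and Diaconis, 2018). Put $V=h(J-u)$, $\xi=F(x+V)$ and $\xi'=\min\{\xi,q^{1/2}F(x)\}$. Given $u$, an average of $q$ copies of $\xi$ differs from $m_u(x)$ in mean by at most

$$2E(\xi-\xi')+q^{-1/4}\{F(x)m_u(x)\}^{1/2}.$$

Integrate over $x$ and average over $u$. The second term contributes at most $q^{-1/4}$. The first contributes at most $2P\{F(X)>q^{1/2}F(X-V)\}$, where $X\sim F$ is independent of $V$. Now

$$\log F(X)-\log F(X-V)\le V\cdot\nabla\log F(X)+h^2d.$$

The coordinates of $V$ are independent and centred, so the inner product has second moment at most $Ch^2d$ by Lemma A.1(ii). By Chebyshev's inequality the probability is at most $C/\log q$.

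Together with Section 2 this proves part (a) of Theorem 2. When $h^2\sqrt d>c$ that bound is trivial, since the risk is at most 2.

### 3.2. General cells and weights.

To see that (3.1) cannot be essentially improved, consider

$$\hat f(x)=\sum_mc_m(x)\frac{Y_m}{n\,{\rm vol}(I_m)}.\tag{3.2}$$

Here the $I_m$ are countably many measurable sets of finite positive volume, and $Y_m$ is the count in $I_m$. The sets may overlap and the weights may be negative. Both are independent of the data.

**Theorem 2.** *(a) If $f$ is 1-smooth, $q\ge2$ and $h^2d\le\frac14\log q$, then*

$$R(\hat f_q,f)\le Ch^2\sqrt d+\frac C{\log q}+(nh^d)^{-1/2}\int f^{1/2}dx.$$

*(b) In (3.2), suppose that each point lies in at most $q$ of the sets, that at most $q$ weights are nonzero at each $x$, and that $|c_m(x)|\le q$. If $n\le\{cd/\log(2q)\}^{d/2}$, then $\sup_\mu R(\hat f,\varphi_\mu)\ge\frac12$.*

**Remark 1.** Part (b) covers averages of $q$ shifted or rotated histograms. With $q=d+1$ it covers linear interpolation on any triangulation, which therefore needs more than $(cd/\log d)^{d/2}$ observations.

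## 4. Multiplicative Frequency Polygons.

We now start from a single corner $J$ and correct its count by a factor computed from a few other cells. With $\theta$ and $J$ as above, put $\theta'=u+\theta-J$. Any two of $u,\theta,\theta'$ are independent and uniform, and

$$u=J+\theta'-\theta.$$

To move from $J$ to $u$ we expand $\theta$ and $\theta'$ in digits. One pair of cells handles one digit in all $d$ coordinates at once.

Let $k$ be an integer with $1\le k\le\log_2\log_2(1/h)$, and put

$$M=\lceil h^{-2^{-k}}\rceil,\qquad B_l=2M^{2^{l-1}},\qquad P_l=B_1\cdots B_l=2^lM^{2^l-1},\qquad P_0=1.$$

Since $y=h^{-2^{-k}}\ge2$, we have $y\le M\le\min(2y,y^2)$. It follows that

$$\sum_{l=1}^k\frac{B_l^2}{P_l}\le4M,\qquad\frac1{P_k}\le hM,\qquad hB_k\le2.\tag{4.1}$$

Write

$$\theta=\sum_{l=1}^k\frac{a_l}{P_l}+\rho,\qquad\theta'=\sum_{l=1}^k\frac{a_l'}{P_l}+\rho',$$

with digit vectors $a_l,a_l'\in\{0,\dots,B_l-1\}^d$ and remainders $\rho,\rho'\in[0,1/P_k)^d$. Let $S$ be independent and uniform on $\{-1,0,1\}^d$. The *multiplicative frequency polygon* (MFP) is

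$$\hat f_{\rm MFP}(x)=\frac{Y(J)}{nh^d}\left\{\frac{Y(J)^2}{Y(J+S)\,Y(J-S)}\right\}^{1/8}\prod_{l=1}^k\left\{\frac{Y(a_l')}{Y(a_l)}\right\}^{1/P_l}.\tag{4.2}$$

It is set to zero if any of these $2k+3$ counts is zero. The same $\theta$ and $S$ are used for all $x$.

We abbreviate (4.2) as $(nh^d)^{-1}\prod_jY_j^{\beta_j}$, where the $j$th cell has centre $x+V_j$. Then $\sum\beta_j=1$, $\sum|\beta_j|\le3$, and the positive exponents add up to at most 2. The joint law of the $V_j$ does not depend on $x$.

### 4.1. Bias of the MFP.

Replacing the counts by their expectations gives $\bar f(x)=\prod_jF(x+V_j)^{\beta_j}$. Assume that $f$ is 1-smooth and $Mh^2\sqrt d\le c$, so that $F$ is 2-smooth. Put $W=\log F$, $g=\nabla W$ and

$$r_x(v)=W(x+v)-W(x)-v\cdot g(x).$$

Let $X\sim F$ be independent of $(u,\theta,S)$, and let $V=h(J-u)=h(\theta-\theta')$. Since $\sum\beta_jV_j=h(\rho-\rho')$,

$$\begin{aligned}\log\frac{\bar f(X)}{F(X)}={}&h(\rho-\rho')\cdot g(X)\\&+\sum_{l=1}^k\frac{r_X(h(a_l'-u))-r_X(h(a_l-u))}{P_l}\\&+\tfrac54r_X(V)-\tfrac18r_X(V+hS)-\tfrac18r_X(V-hS).\end{aligned}\tag{4.3}$$

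We bound the three lines in the norm $\|\cdot\|_*$.

The coordinates of $\rho-\rho'$ are independent, centred and bounded by $1/P_k$. Hoeffding's lemma, applied given $X$, and Lemma A.1(ii) bound the first line by $Ch\sqrt d/P_k$.

The vectors $h(a_l-u)$ and $h(a_l'-u)$ are both uniform on the same cube of side $hB_l$. The two remainders therefore have the same mean given $X$. On that cube $r_x$ has Lipschitz constant at most $2hB_l\sqrt d$. By Lemma A.2, the second line has norm at most $Ch^2\sqrt d\sum_lB_l^2/P_l$.

The individual terms in the third line can be as large as $h^2d$. However, $V$ has independent triangular coordinates with variance $h^2/6$, and $V\pm hS$ have independent trapezoidal coordinates with variance $5h^2/6$. For such a vector $Z$, with coordinate variance $\sigma^2$, Lemma A.4 gives

$$\big\|r_X(Z)+\tfrac12\sigma^2|g(X)|^2\big\|_*\le Ch^2\sqrt d.$$

The large parts cancel because $\frac54\cdot\frac16-\frac14\cdot\frac56=0$. This is the reason for the exponent $1/8$ in (4.2).

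By (4.1), the whole of (4.3) has norm at most $CMh^2\sqrt d$. Consequently

$$E\int|\bar f-F|\,dx=E\Big|\frac{\bar f(X)}{F(X)}-1\Big|\le CMh^2\sqrt d.\tag{4.4}$$

### 4.2. Sampling error of the MFP.

Fix $x$ and the auxiliary variables. Put $\lambda=nh^df(x)$ and

$$\Gamma(x)=\exp\{3\sqrt d\,|\nabla\log f(x)|+9d/2\}.$$

All the cells in (4.2) lie within distance $3\sqrt d$ of $x$. Their expected counts $\lambda_j$ therefore lie in $[\lambda/\Gamma,\lambda\Gamma]$, and $\bar f\le\Gamma^3f$.

Suppose first that $\lambda\le1$. Since $\hat f_{\rm MFP}\le(nh^d)^{-1}\sum_jY_j^2$ and $EY_j^2\le\lambda_j+\lambda_j^2$, we get $E\hat f_{\rm MFP}\le Ck\Gamma^2f$.

Suppose next that $\lambda>1$. Put $\delta_j=\max(Y_j/\lambda_j,\lambda_j/Y_j)^3-1$, with $\delta_j=1$ when $Y_j=0$. Then $|\hat f_{\rm MFP}/\bar f-1|\le\sum_j\delta_j$. If $\lambda_j<1$, then $EY_j^3\le5\lambda_j$ gives $E\delta_j\le C\lambda_j^{-2}$. If $\lambda_j\ge1$, then $E\delta_j\le C\lambda_j^{-1/2}$. This follows from binomial central moments on $\{Y_j\ge\lambda_j/2\}$, while the complement has probability at most $e^{-\lambda_j/8}$ and $\delta_j\le\lambda_j^3$ there. Thus $E\delta_j\le C\Gamma^2\lambda^{-1/2}$.

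In both cases,

$$E|\hat f_{\rm MFP}(x)-\bar f(x)|\le Ck\,\Gamma(x)^5\{f(x)/nh^d\}^{1/2}.$$

Lemma A.1(ii), applied to the density proportional to $f^{1/2}$, gives $\int\Gamma^5f^{1/2}\le C^d\int f^{1/2}$. Combining this with (2.4) and (4.4) proves the following.

**Theorem 3.** *Let $f$ be 1-smooth, $1\le k\le\log_2\log_2(1/h)$ and $\sqrt d\,h^{2-2^{-k}}\le c$. The estimator (4.2), which reads at most $2k+3$ cells of a histogram with a random origin, satisfies*

$$R(\hat f_{\rm MFP},f)\le C\sqrt d\,h^{2-2^{-k}}+kC^d(nh^d)^{-1/2}\int f^{1/2}dx.$$

*For $k=\lfloor\log_2\log_2(1/h)\rfloor$ the first term is at most $Ch^2\sqrt d$.*

### 4.3. The smallest possible number of cells.

A *$q$-cell polygon* is any estimator of the following kind. It uses a cubic grid of nonrandom width $h$, together with auxiliary variables $\omega$ that may include the origin. For each $x$ it selects $q$ cells as a function of $(x,\omega)$. It then returns an arbitrary measurable function of $x$, $\omega$ and those $q$ counts.

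**Theorem 4.** *For $d\ge d_0$, every $q$-cell polygon $\hat f$ has the following properties.*

*(a) $\sup_{f\in\mathcal F_d}R(\hat f,f)\ge c\min\{1,\sqrt d\,(nq)^{-2/d}\}$.*

*(b) If $q\le2^d$ and $n\le d^{(1/4+e^{-Cq})d}$, then $\sup_{f\in\mathcal F_d}R(\hat f,f)\ge c$.*

**Remark 2.** The proof, given in the Appendix, finds a length scale at which the selected cells are, in most coordinates, either very near $x$ or far from it. The density can be tilted at that scale so that $f(x)$ changes while the probabilities of all the selected cells stay exactly the same.

## 5. Discussion.

### 5.1. Comparison with kernel density estimators.

Fix a sufficiently small $\varepsilon>0$. For a family of estimators, let $N$ be the least $n$ for which some member has risk at most $\varepsilon$ throughout $\mathcal F_d$. The theorems give the following orders as $d\to\infty$, up to factors depending only on $\varepsilon$ and $A$.

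| Estimators | Order of $N^{1/d}$ |
|---|---|
| Nonnegative kernels, as in Theorem 1(b) | $d^{1/4}$ |
| Linear blend | $d^{1/4}$ |
| Fixed convex weights on $q\ge q_0(\varepsilon)$ cells | $\{d/\min(\log q,\sqrt d)\}^{1/2}$ |
| All $q$-cell polygons, $5\le q\le2^d$ | between $d^{1/4+e^{-Cq}}$ and $d^{1/4+2^{-q/2}}$ |

Say that a family matches the kernel estimator if $N^{1/d}=O(d^{1/4})$. This is a natural precision, since changing the kernel estimator's error by a constant factor changes its sample size by a factor exponential in $d$.

In this sense, fixed weights match with $\exp\{\Theta(\sqrt d)\}$ cells and no fewer. General polygons match with $\Theta(\log\log d)$ cells and no fewer. Even the five-cell MFP has $N^{1/d}=O(d^{1/3})$, which fixed convex weights cannot achieve with $\exp\{o(d^{1/3})\}$ cells.

### 5.2. Choice of smoothing parameters.

The upper bounds in the table come from the following choices.

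- For the linear blend and the kernel estimator, take $h^2=c\varepsilon/\sqrt d$.
- For (3.1), take $h^2=\min\{c\varepsilon/\sqrt d,\ (\log q)/(4d)\}$.
- For the MFP, take $k=\lfloor(q-3)/2\rfloor$ and $h^{2-2^{-k}}=c\varepsilon/\sqrt d$. If $k$ exceeds $\log_2\log_2(1/h)$, lower it to the integer part of that number. This costs at most a factor 4 in the bias bound.

In each case a sample size with $n^{1/d}$ a sufficiently large multiple of $1/h$ is enough. The exponent obtained for the MFP is $1/(4-2^{1-k})\le\frac14+2^{-q/2}$.

### 5.3. Concluding remarks.

The excess error of a plug-in classifier is bounded by the prior-weighted $L_1$ errors of its class density estimates (Devroye and Györfi, 1985, Chapter 10). The upper bounds therefore carry over to the application Hjort had in mind.

The sample sizes remain very large, and we have not tried to optimize the factors $C^d$. The cost counted here is the number of cells read; forming each address still takes order $d$ operations. The benchmark $d^{d/4}$ is established for nonnegative kernels and for polygons on cubic grids, and is not claimed for arbitrary estimators. We do not know whether Theorem 3 holds for every fixed origin, or whether Theorem 4(b) remains true when later cells may be selected in the light of earlier counts.

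## Appendix

The first lemma rests on a change of variables of the kind used for Gaussian measures by Ramer (1974).

**Lemma A.1.** *Let $X$ have a 2-smooth density $e^W$ and put $g=\nabla W$. For a $C^1$ vector field $w$ write $\delta w=w\cdot g+{\rm div}\,w$. With all functions evaluated at $X$:*

*(i) If $\|Dw\|\le\frac12$ everywhere, then $E\exp\{\delta w-|w|^2-\|Dw\|_F^2\}\le1$.*

*(ii) $E\exp(\frac3{16}|g|^2)\le e^{3d/4}$. In particular $\|\,|g|^2\|_*\le Cd$.*

*(iii) If $\|Dw\|_F\le\epsilon$ and $|w|\le\epsilon(1+|g|/\sqrt d)$ everywhere, then $\|\delta w\|_*\le C\epsilon$.*

*Proof.* In (i), the map $x\mapsto x+w(x)$ is a diffeomorphism of $\mathbb R^d$. Hence $Ee^{\Lambda(X)}=1$, where

$$\Lambda(x)=W(x+w)-W(x)+\log\det(I+Dw)\ge\delta w-|w|^2-\|Dw\|_F^2.\tag{A.1}$$

The inequality follows from Taylor's formula, the power series of the logarithm, and $|{\rm tr}(Dw)^j|\le2^{2-j}\|Dw\|_F^2$ for $j\ge2$.

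For (ii), take $w=g/4$ and then use Jensen's inequality.

For (iii), apply (i) to $\pm aw/\epsilon$ with a small absolute constant $a$. The Cauchy–Schwarz inequality and (ii) give

$$E\exp\{\pm a\,\delta w/(2\epsilon)\}\le\big[E\exp\{3a^2+2a^2|g|^2/d\}\big]^{1/2}\le C.\qquad∎$$

The next lemma is known. A log-concave law on the line satisfies a Poincaré inequality with constant at most twelve times its variance (Bobkov, 1999). Poincaré inequalities pass to products with the same constant, and they imply exponential concentration of Lipschitz functions (Ledoux, 2001, Chapters 3 and 5).

**Lemma A.2.** *Let $Z$ have independent coordinates, each with a log-concave density on an interval of length at most $b$. If $G$ is $L$-Lipschitz on the product of these intervals, then $\|G(Z)-EG(Z)\|_*\le CbL$.*

**Lemma A.3.** *If $f$ is 1-smooth and $h^2\sqrt d\le c$, then the density $F$ in (1.1) is 2-smooth.*

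*Proof.* Let $\nu$ be the law proportional to $f$ on the cube of side $h$ centred at $x$. Then

$$\nabla^2\log F(x)=E_\nu\nabla^2\log f+{\rm Cov}_\nu(\nabla\log f).$$

Let $\nu_0$ be the product law on that cube proportional to $\exp\{y\cdot\nabla\log f(x)\}$. The Taylor remainder $r$ of $\log f$ at $x$ is $h\sqrt d$-Lipschitz on the cube, and $d\nu/d\nu_0\le\exp(r-E_{\nu_0}r)$ by Jensen's inequality. Lemma A.2 therefore gives $E_{\nu_0}(d\nu/d\nu_0)^2\le2$.

For a unit vector $e$, the function $G=e\cdot\nabla\log f$ is 1-Lipschitz. By Cauchy–Schwarz and Lemma A.2,

$${\rm Var}_\nu G\le\{2E_{\nu_0}(G-E_{\nu_0}G)^4\}^{1/2}\le Ch^2\le1.\qquad∎$$

The last lemma is the main analytic step. It identifies the second-order Taylor term without any assumption on third derivatives.

**Lemma A.4.** *Let $X,W,g$ be as in Lemma A.1. Let $Z$ be independent of $X$, with independent coordinates that have a common symmetric log-concave density on $[-b,b]$ and variance $\sigma^2$. If $\epsilon=b^2\sqrt d\le c$, then*

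$$\big\|W(X+Z)-W(X)-Z\cdot g(X)+\tfrac12\sigma^2|g(X)|^2\big\|_*\le C\epsilon.$$

*Proof.* For $0\le t\le1$ put

$$\Phi_t(x,z)=W(x+tz)-W(x)-tz\cdot g(x)+\tfrac12t^2\sigma^2|g(x)|^2.$$

Let $\Theta=\sup_t\|\Phi_t(X,Z)\|_*$, which is finite by Lemma A.1(ii). We shall prove $\Theta\le C\epsilon+\Theta/2$.

The matrix $T=T(Z)$ of Section 2.1 is even in $Z$, and satisfies $\|T\|\le b^2$ and $ET=\sigma^2I$. By (2.2), $E_ZW(x+tZ)-W(x)={\rm div}\,w_t(x)$, where

$$w_t(x)=\int_0^ts\,E_Z\{Tg(x+sZ)\}\,ds.$$

This field satisfies the conditions of Lemma A.1(iii). Define

$$D_s(x)=E_Z\big[Tg(x)\cdot\{g(x+sZ)-g(x)\}\big].$$

Then

$$E_Z\Phi_t(x,Z)=\delta w_t(x)-\int_0^tsD_s(x)\,ds.$$

Also $\Phi_t(x,\cdot)$ is $2b\sqrt d$-Lipschitz on $[-b,b]^d$. Lemmas A.1(iii) and A.2 give

$$\Theta\le C\epsilon+\tfrac12\sup_s\|D_s(X)\|_*.\tag{A.2}$$

Now put $x'=x+3Tg(x)$. Taylor's formula gives

$$\begin{aligned}\Phi_s(x',Z)-\Phi_s(x,Z)={}&3Tg(x)\cdot\{g(x+sZ)-g(x)\}\\&-sZ\cdot\{g(x')-g(x)\}+O(b^4|g(x)|^2),\end{aligned}$$

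with an absolute implied constant. Since $x'$ is even in $Z$, the second term on the right has mean zero over $Z$. Hence

$$3\|D_s(X)\|_*\le\|\Phi_s(X',Z)\|_*+\Theta+C\epsilon^2.\tag{A.3}$$

It remains to compare $X'$ with $X$. Fix $Z$ and use (A.1) with $w=3Tg$. By Lemma A.1(ii) and (iii), $Ee^{-\Lambda(X)}\le2$ when $\epsilon$ is small. For any $G\ge0$, Cauchy–Schwarz and the change of variables give

$$EG(X')\le\{EG(X')^2e^{\Lambda(X)}\}^{1/2}\{Ee^{-\Lambda(X)}\}^{1/2}\le\{2EG(X)^2\}^{1/2}.$$

Take $G=\exp\{|\Phi_s(\cdot,Z)|/(2\Theta)\}$ and average over $Z$. This shows that $\|\Phi_s(X',Z)\|_*\le2\Theta$. Now (A.2) and (A.3) yield $\Theta\le C\epsilon+\Theta/2$. ∎

**Proof of Theorem 1(b).** We may condition on $K$, since the bound will be proved for an average over $\mu$. Put $b^2=\min(\sqrt d,\,dn^{-2/d})/(2e)$. A ball of radius $b$ has volume at most $(2\pi eb^2/d)^{d/2}$. Its probability $p$ under any $\varphi_\mu$ therefore satisfies $p\le1/(2n)$ and $p\le eb^2/d$.

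Let $m(x,\mu)=\int_{|y-x|>b}K(x,y)\varphi_\mu(y)\,dy$. Restricting to the event that no observation lies within $b$ of $x$ gives

$$E|\hat f(x)-\varphi_\mu(x)|\ge(1-p)^{n-1}|(1-p)\varphi_\mu(x)-m|\ge\tfrac12\{(1-p)\varphi_\mu(x)-m\}.$$

Let $\alpha(t)$ be the probability that a noncentral $\chi_d^2$ variable with noncentrality $t^2$ is at most $d$. It decreases in $t$. So the integral of the last expression over $\{\mu:|\mu-x|^2\le d\}$ is at least

$$\tfrac12\{\alpha(0)-\alpha(b)-eb^2/d\}.\tag{A.4}$$

Let $\gamma_j$ be the $\chi_j^2$ density and let $\Pi$ be Poisson with mean $b^2/2$. The Poisson mixture formula gives

$$\alpha(0)-\alpha(b)=2E\sum_{j=1}^\Pi\gamma_{d+2j}(d).$$

By Stirling's formula, $\gamma_{d+2j}(d)\ge c/\sqrt d$ for $1\le j\le2\sqrt d$. Also $E\min(\Pi,\lfloor2\sqrt d\rfloor)\ge b^2/4$. Thus (A.4) is at least $cb^2/\sqrt d$ for large $d$, uniformly in $x$ and $K$. Averaging the risk over $\mu$ in a large cube completes the proof. ∎

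**Proof of Theorem 2(b).** Condition on the sets and weights. We have

$$R(\hat f,\varphi_\mu)\ge1-E\int\min(|\hat f|,\varphi_\mu)\,dx.$$

It suffices to show that the average $\Omega$ of the last expectation, over $\mu$ in a cube $Q$, is at most $\frac12$. Choose $Q$ so large that its $4\sqrt d$-neighbourhood $Q^+$ has at most twice its volume. Points $x\notin Q^+$ contribute at most $\frac1{16}$.

Call $I_m$ large if its volume exceeds $1/(8nq)$. Since $\varphi_\mu\le1$, the other sets read at $x$ are all empty with probability at least $\frac78$. Put

$$p_m(\mu)=\frac1{{\rm vol}(I_m)}\int_{I_m}\varphi_\mu(y)\,dy,\qquad e_m(x)=\int_Q\min\{p_m(\mu),\varphi_\mu(x)\}\,d\mu.$$

Subadditivity and concavity of the minimum give

$$\Omega\le\frac3{16}+\frac q{{\rm vol}(Q)}\int_{Q^+}\ \sum_{m\text{ large},\ c_m(x)\ne0}e_m(x)\,dx.\tag{A.5}$$

Let $\eta=1/(16q^2)$. The terms with $e_m(x)\le\eta$ contribute at most $\frac18$.

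To treat the other terms, put $\pi_m=\int_Qp_m\le1$, and define $b$ by $e^{-b^2/8}=\eta^2/4$. Take $s\le4/\eta$ points $x_1,\dots,x_s$ of $\{e_m>\eta\}$ at mutual distances at least $b$. On $Q$, each function $\min(p_m,\varphi_{x_i})$ lies below $p_m$ and has integral above $\eta$. The minimum of any two has integral at most $\int(\varphi_{x_i}\varphi_{x_j})^{1/2}\le\eta^2/4$. Bonferroni's inequality gives

$$\pi_m\ge s\eta-s^2\eta^2/8\ge s\eta/2.$$

This rules out $s=\lfloor2/\eta\rfloor+1$. Every such separated set therefore has at most $2\pi_m/\eta$ points, and

$${\rm vol}\{e_m>\eta\}\le(2\pi_m/\eta)(2\pi eb^2/d)^{d/2}.$$

Since $\sum_m{\rm vol}(I_m)p_m\le q$, the $\pi_m$ of the large sets add up to at most $8nq^2\,{\rm vol}(Q)$. Using $e_m\le1$ and $b^2\le C\log(2q)$ in (A.5), we obtain

$$\Omega\le\tfrac5{16}+256\,q^5n\{C\log(2q)/d\}^{d/2}.$$

The hypothesis and $n\ge1$ imply $\log(2q)\le cd$. The last term is therefore at most $\frac3{16}$ if $c$ is small enough. ∎

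**Proof of Theorem 4.**

*Step 1: Empty cells.* Suppose that $nqh^d\le\frac12$. Under any $\varphi_\mu$, all cells read at $x$ are empty with probability at least $\frac12$. The output is then some function $G_\omega(x)$, so $R(\hat f,\varphi_\mu)\ge\frac12E\int|G_\omega-\varphi_\mu|$. Taking two distant values of $\mu$ gives a maximal risk of at least $\frac14$. We may therefore assume

$$h\ge(2nq)^{-1/d}.\tag{A.6}$$

*Step 2: A prior.* Let $f_0(t)$ be the density proportional to $\exp\{-\chi({\rm dist}(t,[0,1]))\}$, where $\chi(0)=\chi'(0)=0$ and $\chi''(s)=\frac12\min(s,1)$. It is $\frac12$-smooth and constant on $[0,1]$. From $(s-1)_+^2/4\le\chi(s)\le s^2/4$ one gets $\int f_0^{1/2}<4$.

Divide $[0,1]$ into blocks of equal length $\lambda$, and let $0\le\eta\le\lambda$. For a small absolute constant $c_0$ and $|\xi|\le1$, put

$$\ell(\xi)=\log\int_{-1/2}^{1/2}\exp(c_0\lambda\xi\eta s)\,ds.$$

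Choose a smooth function $\psi_\xi$ supported in $(-\lambda/2,\lambda/2)$, with integral zero, such that

$$1+\psi_\xi(t)=\exp\{c_0\lambda\xi t-\ell(\xi)\}\qquad\text{for }|t|\le\lambda/4,\tag{A.7}$$

and $|\psi_\xi^{(j)}|\le Cc_0\lambda^{2-j}$ for $j=0,1,2$. To construct it, subtract one from the right side of (A.7), multiply by a cutoff, and correct the integral by a bump in $(\lambda/4,\lambda/2)$.

Define $f(x)=\prod_if_i(x_i)$, where

$$f_i(x_i)=f_0(x_i)\Big\{1+\sum_t\sigma_{it}\,\psi_{\xi_{it}}(x_i-t)\Big\}$$

and $t$ runs over the block centres. For small $c_0$ these densities are 1-smooth. By Jensen's inequality $\int f_i^{1/2}\le\int f_0^{1/2}$, so $f\in\mathcal F_d$.

Let the $\sigma_{it}$ be fair signs and let the $\xi_{it}$ have density $\cos^2(\pi\xi/2)$ on $[-1,1]$, all independently. The Bayes risk equals $E|\hat f(X)/f(X)-1|$, where $X$ is a new observation from $f$. Marginally, the coordinates of $X$ are independent with density $f_0$, whatever $\lambda$ is.

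Call coordinate $i$ *active* if $X_i$ lies in a block, with centre $t_i$ say, such that $\lambda/16\le|X_i-t_i|\le\lambda/8$ and $\sigma_{it_i}=1$. The coordinates are active independently, each with probability at least an absolute constant $c_1>0$. This probability is spread equally over the blocks.

*Step 3: An invisible direction.* Let $H$ be a set of active coordinates and $e\in\mathbb R^H$ a unit vector, both determined by $(X,\omega,\sigma)$. Suppose that moving $\xi_H=(\xi_{it_i})_{i\in H}$ in direction $e$ leaves the probabilities of all $q$ selected cells unchanged, and that

$$D=\sum_{i\in H}e_i(X_i-t_i)\ge\lambda\eta^2\sqrt d.\tag{A.8}$$

We claim that the conditional risk is then at least $c\min(1,\lambda D)$.

Condition also on all parameters other than $\xi_H$. By (A.7), the conditional density $p$ of $\xi_H$ is a product whose factors have bounded Fisher information for location. The scores are independent and centred, so $\int|\partial_ep|\le C$. Thus, for a small absolute $s>0$,

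$$\int\min\{p(\xi),p(\xi+se)\}\,d\xi\ge\tfrac12.$$

The estimate $\hat f(X)$ has the same law at $\xi$ and at $\xi+se$. Since $|\ell'|\le(c_0\lambda\eta)^2/4$, (A.7) and (A.8) show that $\log f(X)$ increases between these points by at least $sc_0\lambda D/2$. For $0<a<a'$ and any $y$,

$$|y/a-1|+|y/a'-1|\ge1-a/a'.$$

Integrating this inequality against the minimum above proves the claim.

*Step 4: Proof of (a).* Take $\eta=0$ and $\lambda=1/\lceil4/\min(h,1)\rceil$. In each coordinate, at least half the blocks contain no cell boundary in their interior. Let $H$ consist of the active coordinates whose block is of this kind. Then $|H|\ge cd$ with probability at least $\frac12$.

Since $\int\psi_\xi=0$, no cell probability depends on $\xi_H$. Taking $e$ proportional to $(X_i-t_i)_{i\in H}$ gives $D\ge c\lambda\sqrt d$. By Step 3,

$$\sup_{f\in\mathcal F_d}R(\hat f,f)\ge c\min(1,h^2\sqrt d).\tag{A.9}$$

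Together with (A.6), this proves (a).

*Step 5: An unused scale.* For (b), fix an integer $K_0\ge512/c_1$ and put $\kappa=2e^{-Cq}$, with $C$ large in terms of $K_0$. If $q>(\log\log d)/(2K_0)$, then $d^\kappa$ is bounded and (a) applies. So let $q\le(\log\log d)/(2K_0)$. By (A.6) and (A.9), we may assume

$$\tfrac12d^{-\kappa}\le h^2\sqrt d\le1.\tag{A.10}$$

Put $L_a=d^{2^{-a}/8}$ for $a=1,\dots,K_0q$. These numbers lie between $\exp(\frac18\sqrt{\log d})$ and $d^{1/16}$. Let $s_{ji}\in\mathbb Z$ be the displacement in coordinate $i$, counted in cells, from the cell containing $X$ to the $j$th selected cell. Define

$$Q_i(a)=\frac1{\log L_a}\sum_{j:\,|s_{ji}|<L_a}\log(1+|s_{ji}|).$$

The numbers $\log L_a$ form a geometric sequence, so $\sum_aQ_i(a)\le4q$. The law of $(X,\omega)$ does not depend on $\lambda$. We can therefore first fix an $a$ with $E\sum_iQ_i(a)\le4d/K_0$, and then choose the prior with

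$$L=L_a,\qquad\lambda=1/\lceil1/(hL)\rceil\in[hL/2,hL],\qquad\eta=h.$$

Let $H$ consist of the active coordinates with $Q_i(a)\le\frac18$. By Markov's inequality and the law of large numbers, $|H|\ge c_1d/2$ with probability at least $\frac23$.

For $i\in H$, call cell $j$ *far* if $|s_{ji}|\ge L$, and *near* otherwise. The $i$th side of a far cell misses the block containing $X_i$. The near cells satisfy

$$\prod_{j\text{ near}}(1+|s_{ji}|)\le L^{1/8},\tag{A.11}$$

so their $i$th sides lie in $[t_i-\lambda/4,t_i+\lambda/4]$ for large $d$. By (A.7) and the choice of $\ell$, such a side, with centre $z_{ji}$, has probability exactly

$$hf_0(0)\exp\{c_0\lambda\xi_{it_i}(z_{ji}-t_i)\}.$$

The probability of cell $j$ thus depends on $\xi_H$ only through $\xi_H\cdot v_j$, where $v_{ji}=z_{ji}-t_i$ if $j$ is near in coordinate $i$, and $v_{ji}=0$ otherwise. In Step 3 we may take $e$ along the component of $(X_i-t_i)_{i\in H}$ orthogonal to $v_1,\dots,v_q$. Then $D$ is the distance of that vector from their span.

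*Step 6: The distance is large.* The *pattern* of a coordinate lists which cells are far and gives the displacements of the near ones. By (A.11), the number of possible patterns is at most

$$L^{1/4}\Big\{1+\sum_{s\in\mathbb Z}(1+|s|)^{-2}\Big\}^q\le L^{1/4}4^q=:P.$$

Condition on $\omega$ and on the cell containing $X$. Fix a candidate set $H$ of $m\ge c_1d/2$ coordinates whose sides lie within blocks, and fix their patterns. Then $X_H$ is uniform on a cube of side $h$, and the affine space $(t_i)_{i\in H}+{\rm span}(v_j)$ is fixed.

For $0<\gamma<1$, the part of this space within $\gamma h\sqrt m$ of the cube is covered by $(5/\gamma)^q$ balls of that radius. A ball of twice the radius has volume at most $(9\gamma h)^m$. Therefore

$$\Pr(D\le\gamma h\sqrt m)\le(5/\gamma)^q(9\gamma)^m.$$

Take $\gamma=c_2/P$, where $(9c_2)^{c_1/2}\le\frac14$. There are at most $2^d$ candidate sets, each with at most $P^m$ choices of patterns. The probability that any of them has $D\le\gamma h\sqrt m$ is at most $2^{-d}(5P/c_2)^q$, which tends to zero.

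With probability at least $\frac12$, the actual set $H$ therefore has $D\ge ch\sqrt d/P$. Condition (A.8) holds for large $d$, because $\lambda hP\le h^2L^{5/4}4^q\to0$ by (A.10). Finally, choose $C$ so that $\kappa\le2^{-K_0q}/32$ for all $q\ge1$. Then $d^\kappa\le L^{1/4}$, and

$$\lambda D\ge ch^2\sqrt d\,L^{3/4}4^{-q}\ge cL^{1/2}4^{-q}\ge1$$

for large $d$. Step 3 now proves (b). ∎

## References

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903–1921.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Fan, J., Yuan, B. and Chen, Y. (2023). Improved dimension dependence of a proximal algorithm for sampling. *Proc. 36th Conference on Learning Theory.*

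Gupta, M. et al. (2016). Monotonic calibrated interpolated look-up tables. *J. Mach. Learn. Res.* **17**. arXiv:1505.06378.

Hjort, N. L. (1986). On frequency polygons and average shifted histograms in higher dimensions. Technical Report 22, Laboratory for Computational Statistics, Stanford University.

Holmström, L. and Klemelä, J. (1992). Asymptotic bounds for the expected $L^1$ error of a multivariate kernel density estimator. *J. Multivariate Anal.* **42**, 245–266.

Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* **18**, 1059–1076.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

McDonald, D. J. (2017). Minimax density estimation for growing dimension. arXiv:1702.08895.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15**, 166–187.

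Scott, D. W. (1985a). Frequency polygons: Theory and application. *J. Amer. Statist. Assoc.* **80**, 348–354.

Scott, D. W. (1985b). Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Ann. Statist.* **13**, 1024–1040.

Scott, D. W. and Wand, M. P. (1991). Feasibility of multivariate density estimates. *Biometrika* **78**, 197–205.

Terrell, G. R. (1983). The multilinear frequency spline. Technical report, Rice University.

Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8**, 1160–1163.

Turner, P., Liu, J. and Rigollet, P. (2021). Efficient interpolation of density estimators. *Proc. 24th International Conference on Artificial Intelligence and Statistics.* arXiv:2011.04922.
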